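# Binding by Bystanders: When a Scene Connects What Training Did Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that has seen only some object–attribute pairs must tell a scene from its *swap*, in which two objects exchange attributes. The scene's other atoms, the *bystanders*, are the same in both captions and are usually counted as interference. We ask whether they can make an unanswerable test answerable. For random factored sign codes they can, and we determine the price. Let $g-1$ be the fewest bystanders that, added to the training pairs, connect a swapped object to a swapped attribute. *Criterion*: if $g=\infty$, every learner is exactly at chance in every dimension. Otherwise the worst-case code dimension needed for a $k$-atom scene is $\Theta\big(\binom kg\big)$, with absolute constants. *Accuracy*: when training leaves the scene fragmented, the optimal accuracy in dimension $N$ is $\Phi(\frac12\sqrt{N\Lambda})+o(1)$ for an explicit weighted count $\Lambda$, and a dual encoder attains it. *Percolation*: as random exposure grows denser, binding is first impossible, then requires quasi-polynomial dimension, and finally requires only polynomial dimension. We locate both transitions and the constant in the quasi-polynomial exponent. The criterion also corrects a recent claim that having seen every symbol suffices for binding.

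## 1 Introduction

A *factored code* represents "red car" as the coordinatewise product of a vector for "red" and a vector for "car", and represents a scene as the sum of such products [2, 3]. Lo [1] uses these codes to show that dual encoders can bind in low dimension. Uselis et al. [4] find additive scene structure in CLIP, and multiplicative structure in trained models whose binding generalizes.

Training shows only some pairs, which form the *exposure graph*. Two accounts of generalization beyond them have been proposed. Rank-one completion [5] suggests that a pair can be bound only when training *connects* its two symbols. Lo [1, §6 and Appendix M] argues that it is enough for training to *cover* them.

Both accounts look only at the tested symbols. Compare "a red car, a blue dog and a green hat" with "a blue car, a red dog and a green hat." In a margin calculation the hat merely dilutes the difference. We ask: *can the hat tell us which object is red?*

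- **A criterion, with a price per bystander** (§3). Bystanders act as additional edges of the exposure graph. The swap is decidable exactly when the enlarged graph connects a swapped object to a swapped attribute. If the connection needs $g-1$ bystanders, the worst-case dimension is of order $\binom kg$.
- **An exact law for accuracy** (§4). For fragmented tests we find the optimal accuracy under any coordinatewise noise, and give a dual encoder that attains it.
- **Three phases under random exposure** (§5). With mean degree $c$ and scenes containing a fraction $\alpha$ of the vocabulary, binding becomes possible at $c=1/(1+\alpha)$. It becomes possible in polynomial dimension only at $c=1$.

We also show that coverage does not suffice, and that changing the binding algebra changes the criterion (§6). All proofs are in the appendices.

## 2 Setup

**Codes and training.** Each symbol $x$, an object or an attribute, has an independent uniform code $z_x\in\{\pm1\}^N$. An *atom* $e=(o,a)$ has code $w_e=z_o\odot z_a$. The learner knows the bipartite exposure graph $G$ and the data $D=(w_e)_{e\in G}$. Images composed of exposed atoms are functions of $D$, so our lower bounds also cover training on such images.

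**The test.** A scene $s=\{(o_1,a_1),\dots,(o_k,a_k)\}$, with $k\ge2$, has distinct objects and distinct attributes. Its swap $s'$ exchanges $a_1$ and $a_2$. The other $k-2$ atoms form the set $B$ of *bystanders*.

A fair coin selects $s$ or $s'$, and $X$ is the sum of the selected scene's atom codes. The learner sees $Y$, obtained by passing the coordinates of $X$ independently through a known channel. The *noiseless* channel is $Y=X$. The *Gaussian* channel adds noise of variance $\nu^2k$ to each coordinate. Write $\mathrm{acc}_N$ for the largest probability, over all functions of $(D,Y)$, of naming the selected scene.

**Definition 2.1 (Binding distance).** The *binding distance* $g$ is one plus the least number of bystanders on a path from $\{o_1,o_2\}$ to $\{a_1,a_2\}$ in $G\cup B$. If there is no such path, $g=\infty$.

**Witnesses.** Write $V(F)$ for the symbols in a set $F$ of atoms. A set of symbols is *balanced* if it meets every component of $G$ in an even number of symbols. Let $\mathcal Z_s$ be the family of balanced sets $V(F)$ with $F\subseteq s$. A *witness of order $j$* is a balanced set
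$$\{o_i,a_l\}\cup V(F),\qquad i,l\in\{1,2\},\quad F\subseteq B,\quad |F|=j-1 .$$

Coordinates are independent and identically distributed, so we usually work with one of them. Put $\chi_S=\prod_{x\in S}z_x$ and $w_F=\chi_{V(F)}$. For any $j$ atoms $F$ of the selected scene, define
$$\kappa_j(Y)=\mathbb E[w_F\mid Y],\qquad \lambda_j=\mathbb E\,\kappa_j(Y)^2 .$$
By symmetry these depend only on $j$, $k$ and the channel.

## 3 The criterion and the price of a bystander

Suppose that all objects lie in one component of $G$ and all attributes in another. In each coordinate, $D$ then predicts $X$ up to a uniformly random sign. With probability $1/4$ the swap negates a nonzero partial sum $w_{e_1}+w_{e_2}=\pm2$, where $e_i=(o_i,a_i)$. Otherwise it changes nothing.

For $k=2$ this negation is hidden by the unknown sign. For $k=3$ it exchanges $|X|=3$ and $|X|=1$. Thus, without noise,
$$\mathrm{acc}_N=\tfrac12\quad(k=2),\qquad \mathrm{acc}_N=1-\tfrac12(3/4)^N\quad(k=3).$$
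The bystander serves as a reference against which the sign can be read. The next lemma extends this calculation to every graph.

**Lemma 3.1 (Likelihood; Appendix A).** *Let $Q$ be the product of the one-coordinate laws of $D$ and $Y$. Under scene $s$, the pair $(D,Y)$ has density*
$$L_s=\sum_{S\in\mathcal Z_s}\chi_S\,\kappa_{|S|/2}(Y)$$
*with respect to $Q$. Moreover,*
$$\Lambda:=\|L_s-L_{s'}\|_{L^2(Q)}^2=\sum_{S\text{ a witness}}\lambda_{|S|/2},$$
*and the least order of a witness is $g$. In the noiseless channel $\lambda_j=1/\binom kj$, and no channel has larger $\lambda_j$.*

**Theorem 3.2 (Criterion and dimension; Appendix A).**

1. *If $g=\infty$, then $\mathrm{acc}_N=\frac12$ for every $N$ and every channel.*
2. *If $g<\infty$, then without noise $\mathrm{acc}_N\ge1-4\binom kg/N$. In the Gaussian channel, $\mathrm{acc}_N\ge1-16e^{\nu^2}(2k)^g/N$.*
3. *For all $1\le g<k$, some exposure graph covers every scene symbol, has binding distance $g$, and satisfies, in every channel,*
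$$\mathrm{acc}_N\le\tfrac12+\tfrac14\Big(e^{N/\binom kg}-1\Big)^{1/2}.$$

So, without noise, dimension $40\binom kg$ always gives accuracy at least $0.9$, while dimension $\binom kg/10$ can leave every learner below $0.6$. For fixed $g$, each bystander on the connecting path costs a factor of order $k$.

Using a bystander also requires a nonlinear reading of the image.

**Proposition 3.3 (Degree; Appendix A).** *Let a score be a polynomial in $X$ of degree less than $g$ in each coordinate, with coefficients depending arbitrarily on $D$. Its mean given $D$ is the same under $s$ and $s'$.*

The test behind the noiseless bound in Theorem 3.2(2) has degree $g$, so this is sharp. In particular, an inner product with $X$ has no mean advantage unless training itself connects a swapped object to a swapped attribute.

## 4 An exact law for accuracy

Many witnesses together can be worth much more than the shortest one. To account for them, call a test *$\varepsilon$-fragmented* if:

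- at most $k^{1-\varepsilon}$ atoms of $s$ join any given pair of distinct components of $G$;
- at most $k^{1-\varepsilon}$ atoms of $s$ in total have both symbols in a common component;
- $V(s)$ is not balanced.

The last condition holds, for instance, if some component contains exactly one scene symbol. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1 (Accuracy law; Appendix B).** *Fix $0<\varepsilon<1$. As $k\to\infty$, uniformly over $\varepsilon$-fragmented tests, channels, and $N\le\exp(k^{\varepsilon/40})$,*
$$\mathrm{acc}_N=\Phi\Big(\tfrac12\sqrt{N\Lambda}\Big)+o(1).$$
*A single dual encoder, determined by $G$, $D$, $k$ and the channel, attains this value on all such tests.*

The encoder has a nonlinear image tower and a text tower that sums over balanced sets:
$$\mathbf i(Y)=\Big(\big(\kappa_j(Y_n)\big)_{j,n},\ 1\Big),\qquad
\mathbf t(s)=\Big(\Big(\sum_{S\in\mathcal Z_s,\ |S|=2j}\chi_S(n)\Big)_{j,n},\ -\tfrac N2\|L_s\|_2^2\Big).$$
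Here $1\le j\le k$, and $1\le n\le N$ indexes coordinates. Both maps are bounded. Padding each with a private coordinate and rescaling therefore gives unit vectors without changing any ranking.

The channel enters only through the weights $\lambda_j$. For example, take $k$ odd and $Y=\operatorname{sign}X$. Then $\kappa_j(Y)=Y\,\mathbb E[Yw_F]$ for $j\ge1$, which vanishes for even $j$. Binarizing the image erases every witness of even order.

## 5 Three phases under random exposure

Take $M$ objects and $M$ attributes, and expose each pair independently with probability $c/M$. Fix a scene with $k=\lfloor\alpha M\rfloor$ atoms, where $0<\alpha<1$. Let $\overline{\mathrm{acc}}_N$ be the mean of $\mathrm{acc}_N$ over $G$. Put
$$\psi(x,y)=\exp\!\big(-c\,[1-x(1-\alpha+\alpha y)]\big).$$
Let $q$ be the least root in $[0,1]$ of $x=\psi(x,x)$, and set
$$\mathrm{acc}^*=\tfrac12+\tfrac12(1-q^2)^2 .$$

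**Theorem 5.1 (Three phases; Appendix C).** *Fix $c>0$ with $c\neq1$, and use the noiseless channel or the Gaussian channel with fixed $\nu$. As $M\to\infty$, $\sup_N\overline{\mathrm{acc}}_N\to\mathrm{acc}^*$. More precisely:*

1. ***Impossible.*** *If $c\le1/(1+\alpha)$, then $\mathrm{acc}^*=\frac12$.*
2. ***Quasi-polynomial.*** *If $1/(1+\alpha)<c<1$, then $\mathrm{acc}^*>\frac12$. Put $R=\alpha c/(1-c)>1$. For every fixed $\eta>0$,*
$$\overline{\mathrm{acc}}_N\to\begin{cases}\frac12&\text{if }\log N\le(1-\eta)\log^2M/\log R,\\[2pt] \mathrm{acc}^*&\text{if }\log N\ge(1+\eta)\log^2M/\log R.\end{cases}$$
3. ***Polynomial.*** *Let $c>1$. Set $q_{-1}=1$, and let $q_r$ be the least root in $[0,1]$ of $x=\psi(x,q_{r-1})$. Let $U,U'$ be independent variables in $\{0,1,\dots,\infty\}$, each exceeding $r$ with probability $q_r^2$. For $N=\lceil M^\beta\rceil$ with $\beta>0$ not an integer,*
$$\overline{\mathrm{acc}}_N\to\tfrac12+\tfrac12\Pr(1+U+U'<\beta).$$
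*This staircase increases to $\mathrm{acc}^*$ as $\beta\to\infty$.*

At $c=1$ the value $\mathrm{acc}^*$ already exceeds $\frac12$. The best accuracy available in polynomial dimension therefore *jumps* there. Small scenes have only the second transition, and for them it is continuous.

**Proposition 5.2 (Small scenes; Appendix C).** *In the same model with $k$ fixed and $M,N\to\infty$, we have $\overline{\mathrm{acc}}_N\to\frac12+\frac12(1-q_0^2)^2$, where $q_0$ is the least root in $[0,1]$ of $x=e^{-c(1-x)}$.*

## 6 What does not decide the test

*Coverage.* Proposition M.1 of [1] gives a matcher that decides two-atom swaps across components by taking absolute values of inner products. Its proof assumes that codes have been recovered up to one *scalar* sign per component, and it is valid under that assumption.

Exposure does not supply that information. Multiplying all codes in a component by a common sign *vector* leaves $D$ unchanged, and an absolute value does not remove this ambiguity. By Theorem 3.2(1), if $k=2$ and no component contains both a test object and a test attribute, every learner is at chance. This holds however well the symbols are covered.

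Likewise, the occupancy law in [1] predicts accuracy $\frac12+\frac12(1-e^{-c})^2$. For $0<c<1$ this exceeds the optimum of $\frac12$ given by Proposition 5.2, so it cannot hold in this model.

*Passing every swap test.* Expose just $(o_2,a_1)$, $(o_3,a_2)$ and $(o_1,a_3)$, and take $k=3$. Every swap of $s$ has $g=1$. Yet $s$ and $\{(o_1,a_2),(o_2,a_3),(o_3,a_1)\}$ both have balanced family $\{\emptyset,V(s)\}$. Lemma 3.1 shows that no learner can distinguish them.

*The graph alone.* Phasor codes can decide a configuration that sign codes cannot.

**Proposition 6.1 (Phasors; Appendix D).** *Replace the signs by independent uniform elements of the unit circle, or of the $p$-th roots of unity with $p\ge3$, and use the noiseless channel. Then $\mathrm{acc}_N\to1$ if $g<\infty$, or if $G\cup B$ connects $o_1$ to $o_2$ and also $a_1$ to $a_2$. Otherwise $\mathrm{acc}_N=\frac12$ for all $N$.*

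## 7 Related work

The code model, swap test and exposure question are taken from Lo [1]. Connectivity characterizes generic rank-one completion [5], and Schug et al. [6] use connected support to identify modular solutions. Those results concern recovering parameters or missing entries. Here a decision is possible although the atoms' codes remain unidentified. Lubana et al. [7] model the emergence of generalization by percolation on the training graph. Theorem 5.1 gives thresholds for optimal learners, including a phase below that graph's percolation threshold.

The closest statistical work is on estimation under unknown group actions [8, 9], where the lowest distinguishing moment, of order $d$, gives sample complexity $\sigma^{2d}$ at noise level $\sigma$. Our $k^g$ rate follows that principle. Those analyses fix the signal and group and increase external noise. Here the scene supplies both signal and interference, and the group and the moment order grow with it. The middle phase needs estimates that remain valid at $g\asymp\log M$.

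Lemma 3.1 is a form of van der Waerden's even-subgraph expansion [10], which Aizenman, Lebowitz and Ruelle [11] applied to spin glasses. The graph explorations in Appendix C use standard branching-process methods; see [13].

## 8 Discussion

**What the results show.** Generalization in factored codes depends on the whole test scene. A bystander can replace a missing training connection, at the cost of higher dimension and a nonlinear readout. A two-object benchmark can therefore be unanswerable for a learner that would succeed on a more crowded picture.

**Limitations.** The results concern random factored codes, and we report no measurements on trained models. The text tower of §4 need not be efficiently computable. The exact accuracy law requires fragmentation; for general tests we have the criterion and the worst-case dimension. Theorem 5.1 omits the critical point $c=1$.

## Appendix A. The likelihood and the criterion

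**Proof of Lemma 3.1.** Products of exposed codes are the characters $\chi_S$ for which $S$ is the odd-degree set of a subgraph of $G$. Such sets are balanced. Conversely, given a balanced set, pair its symbols within components and add connecting paths modulo two. These characters span the functions of $D$. By orthogonality, $\mathbb E[\chi_S\mid D]$ equals $\chi_S$ for balanced $S$ and zero otherwise.

The signs $(w_e)_{e\in s}$ are independent, since the atoms are disjoint. For bounded $f$, Fourier expansion in these signs gives
$$\mathbb E[f(Y)\mid z]=\sum_{F\subseteq s}w_F\,\mathbb E[f(Y)w_F]=\sum_{F\subseteq s}w_F\,\mathbb E[f(Y)\kappa_{|F|}(Y)].$$
Conditioning on $D$ proves the density formula.

A union of atoms of $s$ fails to be a union of atoms of $s'$ exactly when it contains just one swapped atom. Hence $\mathcal Z_s\triangle\mathcal Z_{s'}$ is the set of witnesses. Orthogonality under $Q$ gives the formula for $\Lambda$.

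Let $H$ be the multigraph whose vertices are the components of $G$ and whose edges are the bystanders. Write $[x]$ for the component of $x$. The set $\{o_i,a_l\}\cup V(F)$ is balanced exactly when $F$ has odd-degree set $\{[o_i]\}\triangle\{[a_l]\}$ in $H$. Equivalently:

> $(*)$ $F$ is the disjoint union of a simple path from $[o_i]$ to $[a_l]$, possibly of length zero, and an edge set with all degrees even.

So the least order of a witness is $g$.

Finally, $\binom kj^{-1}\sum_{|F|=j}w_F$ is a symmetric function of the signs, hence a function of $X$. It equals $\kappa_j(X)$, and its second moment is $1/\binom kj$. In any channel, $\kappa_j(Y)$ is its conditional expectation given $Y$. ∎

**Proof of Theorem 3.2.** (1) There are no witnesses, so $L_s=L_{s'}$.

(2) Choose a witness $S$ of order $g$, say in $\mathcal Z_s$. The statistic $\chi_S\kappa_g(Y)$ has mean $\lambda_g$ under $s$ and mean zero under $s'$. Its second moment is $\lambda_g$ under both. Average it over coordinates and compare with $\lambda_g/2$. By Chebyshev's inequality the error is at most $4/(N\lambda_g)$.

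This proves the noiseless bound. In the Gaussian channel, for $|F|=g$, Cauchy–Schwarz gives
$$\lambda_g\ge\big|\mathbb E[w_Fe^{\mathrm iY/\sqrt k}]\big|^2=e^{-\nu^2}\sin^{2g}(k^{-1/2})\cos^{2(k-g)}(k^{-1/2})\ge\tfrac14e^{-\nu^2}(2k)^{-g}.$$
We used $\sin^2(k^{-1/2})\ge1/(2k)$ and $\cos^{2k}(k^{-1/2})\ge(1-1/k)^k\ge1/4$.

(3) Arrange $(o_1,a_1)$ and $g-1$ bystanders in a cycle. Expose the attribute of each with the object of the next. Expose every other scene symbol with its own partner outside the scene.

If $S$ is the set of symbols on the cycle, then $\mathcal Z_s=\{\emptyset,S\}$ and $\mathcal Z_{s'}=\{\emptyset\}$. Thus $L_{s'}=1$, and the $\chi^2$-divergence over $N$ coordinates is $(1+\lambda_g)^N-1$. Now use $\mathrm{acc}_N=\frac12+\frac12\mathrm{TV}$, the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and $\lambda_g\le1/\binom kg$. ∎

**Proof of Proposition 3.3.** For one coordinate, $\mathbb E[X^dw_F]=0$ whenever $|F|>d$. By Lemma 3.1, $\mathbb E[X^d\mid D]$ is therefore the same under both scenes when $d<g$. The coordinates are independent given $D$, so the same holds for every allowed monomial. ∎

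## Appendix B. The accuracy law

Throughout, the test is $\varepsilon$-fragmented and $k$ is large in terms of $\varepsilon$. Put
$$\theta=k^{-\varepsilon/18},\qquad \tau=\theta^{1/4},\qquad J_0=\lfloor k^{\varepsilon/4}\rfloor,\qquad \zeta=\exp(-2k^{\varepsilon/40}).$$
For either scene, let $p_j$ be the fraction of its $j$-subsets $F$ for which $V(F)$ is balanced. Then $p_0=1$ and $p_k=0$.

**Lemma B.1 (Balanced sets are rare).** *For $0<j<k$, we have $p_j\le\theta^{2t}$, where $t=\min(j,k-j,J_0)$.*

*Proof.* View the atoms as edges between components. Each parallel class has at most $m=3k^{1-\varepsilon}$ edges, with all loops counted as one class.

Pass to the complementary subset if $j>k/2$, and reveal all but $t$ of the chosen edges. It suffices to bound the probability that $t$ edges, sampled without replacement from at least $k/2+t$ edges, have a prescribed odd-degree set $T$. We may assume $|T|\le2t$.

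If they do, their non-loop edges decompose into cycles and paths with ends in $T$. The vertices of a cycle of length $n\ge2$ are covered by $\lceil n/2\rceil\le2n/3$ of its edges. The interior vertices of a path of length $n$ are covered by $\lfloor n/2\rfloor$ of its edges. Hence some $\lfloor2t/3\rfloor$ of the sampled edges, together with $T$, cover the endpoints of every sampled non-loop edge.

There are at most $2^t$ choices for the positions of these covering edges. Once they are revealed, at most $4t$ vertices are specified. Each remaining sampled edge, of which there are at least $t/3$, must lie among at most $(\binom{4t}2+1)m\le8t^2m$ edges. Since $16t^2m\le k$, the probability is at most
$$2^t(16t^2m/k)^{t/3}=(128t^2m/k)^{t/3}\le k^{-\varepsilon t/9}.\qquad∎$$

Write $L=L_s$ and $L'=L_{s'}$. Let $\mathcal E$ be the event $\max(|L-1|,|L'-1|)>\tau$.

**Lemma B.2 (The likelihoods are nearly flat).** $\mathbb E_Q[(1+L^2+L'^2)\mathbf 1_{\mathcal E}]\le\zeta$.

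*Proof.* We use Bonami's inequality [12, Theorem 9.21]: a polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $\|P\|_r\le(r-1)^{d/2}\|P\|_2$ for $r\ge2$.

Under $Q$, generate $Y$ from an independent copy $\tilde w$ of the atom signs. The order-$j$ part $L_j$ of $L$ is the conditional expectation, given $(z,Y)$, of
$$\Big(\binom kj^{-1}\sum_{|F|=j}\tilde w_F\Big)\Big(\sum_{|F|=j,\ V(F)\text{ balanced}}w_F\Big).$$
This polynomial has squared norm $p_j$ and degree $2j$. Multiplying it by all $2k$ signs preserves its absolute value and gives degree $2(k-j)$.

Take $r=\theta^{-1/2}$. Conditional expectation contracts norms, so Lemma B.1 gives
$$\|L_j\|_r\le(r\theta)^t=\theta^{t/2}\qquad\text{when }1\le t=\min(j,k-j)\le J_0 .$$
Let $L^{\rm lo}$ be the sum of these parts, and put $L^{\rm mid}=L-1-L^{\rm lo}$. Then
$$\|L^{\rm lo}\|_r\le4\tau^2,\qquad \|L^{\rm mid}\|_2^2\le k\theta^{2J_0}.$$
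If $|L-1|>\tau$, the larger of the two parts exceeds $\tau/2$ in absolute value. Therefore
$$\mathbb E_Q[(L-1)^2;\,|L-1|>\tau]\le4(\tau/2)^{2-r}\|L^{\rm lo}\|_r^r+4\|L^{\rm mid}\|_2^2\le4(8\tau)^r+4k\theta^{2J_0}.$$
The same holds for $L'$. On $\mathcal E$, the quantity $1+L^2+L'^2$ is at most a constant times $\tau^{-2}\max(|L-1|,|L'-1|)^2$. The lemma follows because $r=k^{\varepsilon/36}$ and $J_0\ge r$. ∎

**Proof of Theorem 4.1.** By passing to subsequences, assume $N\Lambda\to u\in[0,\infty]$. Since $N\zeta\to0$, with probability $1-o(1)$ no coordinate falls in $\mathcal E$, under either scene.

Put $h=L-L'$. Then $\mathbb E_Qh=0$ and $\mathbb E_Qh^2=\Lambda=O(\tau^2)$. Outside $\mathcal E$, Taylor expansion gives
$$L\log(L/L')=h+\tfrac12h^2(1+O(\tau)),\qquad L\log^2(L/L')=h^2(1+O(\tau)).$$
Thus $\ell=\mathbf 1_{\mathcal E^c}\log(L/L')$ is bounded by $O(\tau)$, and under $s$ it satisfies
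$$\mathbb E\ell=\tfrac12\Lambda(1+O(\tau))+O(\zeta),\qquad \operatorname{Var}\ell=\Lambda(1+O(\tau))+O(\zeta).\tag{1}$$

If $0<u<\infty$, Lindeberg's theorem shows that the log-likelihood ratio $\mathcal L$ of the $N$ coordinates converges in law to $\mathcal N(u/2,u)$. If $u=\infty$, Chebyshev's inequality gives $\mathcal L\to\infty$ in probability. The same argument applies to $-\mathcal L$ under $s'$. In both cases the optimal test has limiting accuracy $\Phi(\sqrt u/2)$.

If $u=0$, then $\mathcal L\to0$ in probability. Hence $\mathrm{TV}=\mathbb E_s(1-e^{-\mathcal L})_+\to0$, and every test has limiting accuracy $\frac12$.

The dual encoder's score difference is the sum over coordinates of $h-b$, where $b=\frac12(\|L\|_2^2-\|L'\|_2^2)$. We have
$$\mathbb E_Q[Lh]-b=\tfrac12\Lambda,\qquad |\mathbb E_Q[Lh]|=|\mathbb E_Q[(L-1)h]|=O(\tau\sqrt\Lambda).$$
So $\mathbf 1_{\mathcal E^c}h-b$ is also $O(\tau)$ and satisfies (1). The same limits follow. ∎

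## Appendix C. Random exposure

"Whp" means with probability tending to one as $M\to\infty$. We use the following case of [13, Theorem 3.12]. For $c\ne1$ there is a constant $K$ such that, whp, at most one component of $G$ has more than $\Delta=K\log M$ vertices, and none does if $c<1$. Call that component the *giant* and the others *small*.

### C.1 From distance to dimension

**Lemma C.1.** *Whp over $G$:*

- $\mathrm{acc}_N=1-o(1)$ *if* $N\ge(2M)^g\log M$;
- $\mathrm{acc}_N=\frac12+o(1)$ *if* $N\le\min\{(M/\log^5M)^g,\ \exp(\log^{5/2}M)\}$.

*Proof.* The first claim is Theorem 3.2(2). For the second we may assume there is no noise and $g<\infty$.

Bystanders with both symbols in one component have known codes. Subtracting them from $X$ gives an equivalent test with $k'$ atoms and the same $g$. Each scene object is isolated in $G$ independently, with probability tending to $e^{-c}$. So whp at least $\delta M$ are isolated, for some constant $\delta>0$.

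It follows that $k'\ge\delta M$, that the remaining scene is not balanced, and that every witness has order at most $k'-\delta M$. At most $\Delta$ atoms join any two components, since one of them is small. The reduced test is therefore $\frac12$-fragmented.

Put $J=\lceil\log^2M\rceil$. By Lemma B.1, witnesses of order greater than $J$ contribute at most $2k'\theta^{2J}=\exp(-\Omega(\log^3M))$ to $\Lambda$.

Decompose each remaining witness by $(*)$ into a path with $n-1$ edges, where $n\ge g$, and an even set with $r$ edges. There are at most $4n\Delta^{n-1}$ such paths. To see this, choose the endpoints and the position of the giant, using the last position if it is absent. Then grow the path from both ends toward that position. Each step leaves a small component, so it has at most $\Delta$ choices.

There are at most $p_r\binom{k'}r$ even sets, and $\sum_{r\le J}p_r\le2$. Also, for $n+r\le J$,
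$$\binom{k'}{n+r}^{-1}\le\binom{k'}r^{-1}(2J/k')^n .$$
Consequently,
$$\Lambda\le8\sum_{n\ge g}n\Big(\frac{2J\Delta}{k'}\Big)^n+e^{-\Omega(\log^3M)}\le\Big(\frac{\log^4M}{M}\Big)^g+e^{-\Omega(\log^3M)}.$$
Thus $N\Lambda\to0$, and Theorem 4.1 applies. ∎

### C.2 The local tree

Define a random tree $\mathcal T$ as follows. Every vertex has $\mathrm{Poisson}(c)$ children through exposure edges. Each such child, independently with probability $\alpha$, also has a bystander edge to a new vertex. The probability that $\mathcal T$ is finite is $q$. The function $x\mapsto\psi(x,x)$ has derivative $c(1+\alpha)$ at $1$, so $q<1$ exactly when $c(1+\alpha)>1$.

Explore $G\cup B$ from $o_1,o_2,a_1,a_2$. For any polylogarithmic number of steps, the exploration couples whp to four disjoint, independent copies of $\mathcal T$. Indeed, at each step both the chance of meeting an earlier symbol and the Poisson approximation error are $\mathrm{polylog}(M)/M$.

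If both object trees, or both attribute trees, are finite, this coupling gives $g=\infty$ whp. Hence
$$\limsup\Pr(g<\infty)\le(1-q^2)^2 .$$
Theorem 3.2(1) now gives $\limsup\sup_N\overline{\mathrm{acc}}_N\le\mathrm{acc}^*$, and proves part (1) of Theorem 5.1.

### C.3 The quasi-polynomial phase

Assume $1/(1+\alpha)<c<1$. By Lemma C.1, it suffices to prove the following two bounds for every fixed $\eta>0$.

*Whp, $g\ge(1-\eta)\log M/\log R$.* A simple path with $r$ bystanders consists of $r+1$ nonempty exposure segments. The expected number of exposure paths of length $n$ between two given symbols is at most $c^n/M$, and their sides determine the parity of $n$. Every bystander has one end on each side.

Summing over the next bystander, its direction and the preceding segment therefore contributes at most $k\sum_{n\ge1}c^n/M\le R$. So the expected number of connecting paths with $r$ bystanders is $O(R^r/M)$. Summing over $r\le(1-\eta)\log M/\log R$ proves the bound.

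*With probability at least $(1-q^2)^2-o(1)$, $g\le(1+\eta)\log M/\log R$.* Fix a small $\delta>0$. Explore from the four swapped symbols in generations, counted by the number of bystanders crossed.

To process a symbol, test its exposure to exactly $\lfloor(\alpha-\delta)M\rfloor$ untouched bystander symbols and $\lfloor(1-\alpha-\delta)M\rfloor$ untouched symbols outside the scene, all on the opposite side. Neighbors found are touched and processed in the current generation. When a bystander symbol is found, its partner is also touched and becomes a *root* of the next generation. This procedure is possible until $\delta M/2$ symbols have been touched.

Up to that time, the root counts are four independent Galton–Watson processes. Their offspring variances are bounded because $c<1$, and their means converge to
$$R_\delta=\frac{(\alpha-\delta)c}{1-(1-2\delta)c}>1 .$$
Their offspring laws converge to those of the corresponding Poisson process. Its survival probability tends to $1-q$ as $\delta\to0$.

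Stop on reaching generation $t=\lceil(\frac12+\delta)\log M/\log R_\delta\rceil$. The expected number of touched symbols is $M^{1/2+\delta+o(1)}$, so whp the procedure does not stop early.

A process with $n_0$ roots in some fixed generation reaches at least half its conditional mean at generation $t$ with probability $1-O(1/n_0)$, by Chebyshev's inequality. On survival, the limiting process eventually exceeds every $n_0$. Thus each exploration has at least $M^{1/2+\delta/2}$ final roots with probability at least $1-q-o_\delta(1)-o(1)$.

No pair of unprocessed symbols has been tested. Take two such sets of final roots, and retain the larger side of each. If the retained sets lie on opposite sides, they have $\Omega(M^{1+\delta})$ untested pairs, so whp they are adjacent. If they lie on the same side, each of $\Omega(M)$ untouched symbols is independently a common neighbor with probability $\Omega(M^{\delta-1})$. Whp one exists.

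Hence $g\le2t+1$ whp whenever an object exploration and an attribute exploration both succeed. Letting $\delta\to0$ proves the bound, and with it part (2).

### C.4 The polynomial phase and small scenes

Assume $c>1$. In $\mathcal T$, let $d$ be the fewest bystander edges needed to reach an infinite exposure cluster from the root.

We have $d>r$ exactly when the root's cluster is finite and every bystander edge leaving it leads to a subtree with $d>r-1$. Each non-root vertex of the cluster meets the latter requirement independently, with probability $1-\alpha+\alpha\Pr(d>r-1)$. Iterating on the height of the cluster gives $\Pr(d>r)=q_r$.

Fix $r$. Explore from the four swapped symbols, crossing at most $r$ bystanders on any branch, and abandon a cluster once it exceeds $\Delta$ vertices. This takes polylogarithmically many steps, so the coupling of §C.2 applies. Whp the abandoned clusters are exactly those that are infinite in the trees, and all of them belong to the giant in $G$.

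The four explorations are disjoint. Any connecting path with at most $r$ bystanders must therefore pass through the giant. It follows that, whp,
$$\min(g-1,\,r+1)=\min\Big(\min_i d(o_i)+\min_l d(a_l),\ r+1\Big),$$
where the four values of $d$ are independent. The two inner minima have the laws of $U$ and $U'$. Lemma C.1 gives the staircase.

The sequence $q_r$ decreases, and $q_0<1$. Its limit is a root of $x=\psi(x,x)$ below $1$. Strict convexity makes that root unique, so the limit is $q$. This proves part (3), and completes the proof of Theorem 5.1. ∎

**Proof of Proposition 5.2.** Explore the exposure clusters of all $2k$ scene symbols in the same way. Whp no small component contains two of them. Their memberships in the giant are asymptotically independent, each with probability $1-q_0$.

A connecting path begins and ends with an exposure segment between two scene symbols. Both of its endpoints must therefore be in the giant. So whp $g=1$ if the giant contains a swapped object and a swapped attribute, and $g=\infty$ otherwise. Apply Theorem 3.2. ∎

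## Appendix D. Phasor codes

**Proof of Proposition 6.1.** The characters are now $\chi_n=\prod_xz_x^{n_x}$, with exponents in $\mathbb Z$ or $\mathbb Z_p$. By solving along a spanning tree of each component, the characters generated by $D$ are exactly those satisfying
$$\sum_{o\in C}n_o=\sum_{a\in C}n_a\qquad\text{for every component }C\text{ of }G.\tag{2}$$
The moments $\mathbb E[\overline{\chi_n}X^u\overline X^{\,v}]$, for such $n$ and $u,v\ge0$, determine the law of $(D,X)$.

Call $n$ a *flow* on a scene if it satisfies (2), vanishes off the scene, and is constant on each atom. The expansion of $X^u\overline X^{\,v}$ has nonnegative coefficients. Hence some moment indexed by $n$ is nonzero exactly when $n$ is a flow. For a flow, these moments depend only on the multiset of its values on atoms. The two laws therefore differ exactly when $s$ or $s'$ carries a flow with different values on its two swapped atoms.

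A cycle of atoms between components gives a flow with values $\pm1$, according to the direction in which each atom is crossed. If $g<\infty$, some cycle contains exactly one swapped atom, so the laws differ.

Suppose $g=\infty$. If $G\cup B$ connects $o_1$ to $o_2$ and $a_1$ to $a_2$, some cycle crosses the swapped atoms in opposite directions. Its values $1$ and $-1$ are distinct, so again the laws differ.

If $o_1$ and $o_2$ are not connected, sum (2) over the component of $G\cup B$ containing $o_i$. The bystanders cancel, leaving $n_{o_i}=0$ for both $i$. The same argument applies if $a_1$ and $a_2$ are not connected. In either case every flow vanishes on both swapped atoms, and the laws agree.

Equal laws give accuracy $\frac12$. Distinct laws are distinguished with probability tending to one from $N$ independent coordinates. ∎
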